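# How Many Agents Must Leave a Pareto Optimum? Marginal Prices and the Type of the Commodity Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** The approximate second welfare theorem of Malcolm and Mordukhovich gives a common marginal price in a nonconvex economy, but attaches it to bundles near the optimal ones. We ask how many agents have to be moved. We consider optima satisfying a net demand qualification at which one set is epi-Lipschitzian with aperture $\rho$ and every set lies, to first order, in its tangent cone. If the commodity space is Asplund and has Rademacher type $q>1$ with constant $\tau$, the price can be chosen to be an $\varepsilon$-normal at the optimum itself for all but $(8\tau/\rho\varepsilon)^{q/(q-1)}$ agents, whatever the size of the economy. Such a uniform bound exists for all $\varepsilon$ and $\rho$ exactly when the space is Asplund and has nontrivial type. Its order is sharp in infinite-dimensional $L^s$, $1<s<\infty$. In spaces of nontrivial type there is an exact version with Clarke normals. With limiting normals the exact version fails in every infinite-dimensional space.

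**Key words:** Pareto optimality, Marginal prices, Fréchet $\varepsilon$-normals, Asplund spaces, Rademacher type

## 1. Introduction

The aim of this paper is to determine how much the marginal prices of a nonconvex economy can say about the Pareto optimal allocation itself, as opposed to allocations near it.

In a convex economy the question does not arise, since each agent optimizes at the supporting price by keeping the assigned bundle. Guesnerie (1975) retained this conclusion to first order by requiring convex tangent approximations. To admit inward kinks, later authors described prices by Clarke's normal cone (Bonnisseau and Cornet, 1988) or by the smaller limiting cone (Khan, 1999). Both cones take neighboring points into account. A firm can therefore obey either pricing rule and still have a feasible direction along which its profit grows linearly.

Malcolm and Mordukhovich (2001) made the role of the neighboring points explicit. Their Theorem 4.1 gives, in an Asplund commodity space, one price that is within $\varepsilon$ of a Fréchet normal to every agent's set at some point near the optimum. Their Theorem 4.4 passes to the limit under a normal compactness assumption. The theory has since been developed in several directions; see Mordukhovich (2006, Chapter 8) for economic models, Mordukhovich and Phan (2012) for tangential versions, and Cuong and Kruger (2024) for a recent general form of the underlying separation theorem. These results allow every set to change its base point.

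We ask *how many* agents must do so. To our knowledge this has not been studied. The Shapley–Folkman theorem, as used by Starr (1969) and Anderson (1988), suggests that few agents are exceptional in a large economy. However, its bound is the number of commodities, and it gives no marginal pricing rule for the exceptional agents.

We work at qualified optima under two further assumptions: one set is epi-Lipschitzian with aperture $\rho$, and all the sets are approximated to first order by their tangent cones, which may be nonconvex. For such optima we prove the following.

- In an Asplund space of type $q>1$, the Malcolm–Mordukhovich price can be chosen to be an $\varepsilon$-normal at the optimum itself for all but $O((\rho\varepsilon)^{-q/(q-1)})$ agents (Theorem 4.1).
- A bound independent of the economy exists for all $\varepsilon$ and $\rho$ if and only if the space is Asplund and has nontrivial type. In infinite dimensions and for $\rho\le1/2$, its exponent in $\varepsilon$ is determined by the type index of the space (Theorem 5.2).
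- In a space of type $q>1$, some exact Clarke price violates the agents' first-order conditions by amounts whose $\ell_{q/(q-1)}$-norm is bounded independently of the number of agents (Theorem 4.3).
- In every infinite-dimensional space there are economies with arbitrarily many firms in which *every* exact limiting price leaves *every* firm far from first-order optimality (Theorem 4.4).

The last two results show that the smaller size of the limiting cone has a cost: it can exclude all the prices at which most agents nearly optimize.

We use random rounding, an idea of Cassels (1975) and of Maurey (see Pisier, 1981). It also underlies dimension-free Shapley–Folkman and Carathéodory-type theorems; see Kerdreux, Colin and d'Aspremont (2017), Adiprasito et al. (2020), and Ivanov (2021). Rounding and the minimax theorem suffice for the Clarke version. They do not directly give Fréchet normals, because approximate Fréchet normals at different points cannot be averaged. The new step, Proposition 3.5, produces a *convex* set of prices, each with few exceptional agents, whose support function certifies the optimality of the allocation. A fuzzy sum rule then selects one price from this set.

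Section 2 describes the model, and Section 3 prepares the tools. Section 4 proves the welfare theorems. Section 5 shows that the conditions on the space and the orders of the bounds cannot be improved.

All spaces are real. The closed unit balls of $E$ and $E^*$ are $B$ and $B^*$. We write $d(z,A)$ for distance, $t^+=\max\{t,0\}$, and $q'$ for the exponent conjugate to $q$.

## 2. The Economic Model and Regular Optima

We use the model of Malcolm and Mordukhovich (2001) over a Banach space $E$. There are $n$ consumers with closed consumption sets $C_i$ and preferred sets $P_i(x)\subset C_i\setminus\{x_i\}$, $m$ firms with production sets $S_j$, and a net demand constraint set $W$. An allocation $(x,y)\in\prod C_i\times\prod S_j$ is *feasible* if $\sum x_i-\sum y_j\in W$.

Fix a feasible $(\bar x,\bar y)$ with $\bar x_i\in\operatorname{cl}P_i(\bar x)$ for all $i$, and put $\bar w=\sum\bar x_i-\sum\bar y_j$. The allocation is *weak Pareto optimal* if no feasible $(x,y)$ has $x_i\in P_i(\bar x)$ for all $i$. It is *Pareto optimal* if no feasible $(x,y)$ has $x_i\in\operatorname{cl}P_i(\bar x)$ for all $i$ and $x_i\in P_i(\bar x)$ for some $i$.

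To treat all participants alike, introduce the closed *adjustment sets*
$$A_i=\bar x_i-\operatorname{cl}P_i(\bar x),\qquad A_{n+j}=\operatorname{cl}S_j-\bar y_j,\qquad A_{n+m+1}=\operatorname{cl}W-\bar w .$$
Each contains the origin. We call the elements of $I=\{1,\dots,n+m+1\}$ *agents*.

**DEFINITION 2.1.** The allocation $(\bar x,\bar y)$ is a *qualified optimum* in either of the following cases.

(i) It is weak Pareto optimal, and there are $r>0$ and $z_k\to0$ such that
$$z_k-\sum_{i\in I}(A_i\cap rB)\subset\sum_{i=1}^nP_i(\bar x)-\sum_{j=1}^mS_j-W .$$

(ii) It is Pareto optimal, and the same inclusion holds after all but one of the sets $P_i(\bar x)$ are replaced by their closures.

These inclusions are the net demand qualification conditions of Malcolm and Mordukhovich. By optimality their right-hand sides omit the origin. Thus $z_k\notin\sum(A_i\cap rB)$, and so
$$0\notin\operatorname{int}\sum_{i\in I}(A_i\cap rB).\tag{2.1}$$
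This is the only consequence of optimality that we use.

The (adjacent) tangent cones of the agents and their sum are
$$T_i=\{v\in E\mid d(tv,A_i)=o(t)\text{ as }t\downarrow0\},\qquad \Sigma=\sum_{i\in I}T_i .$$

**DEFINITION 2.2.** Let $\|e\|=1$ and $0<\rho\le1$. A qualified optimum is *$(e,\rho)$-regular* if the following conditions hold.

(A1) There are $i_0\in I$ and $\gamma>0$ such that $a-t(e+\rho B)\subset A_{i_0}$ whenever $a\in A_{i_0}\cap\gamma B$ and $0<t<\gamma$.

(A2) For each $i\in I$, one has $d(a,T_i)=o(\|a\|)$ as $a\to0$ in $A_i$.

Condition (A1) is the epi-Lipschitzian property of a single set. It holds under free disposal, $W=\omega-E_+$, if $e+\rho B\subset E_+$. The bundle $e$ will serve as numéraire.

Condition (A2) holds for convex sets, and more generally for sets star-shaped about the origin. It is preserved by finite unions and by local $C^1$ diffeomorphisms, so it admits piecewise smooth technologies with inward kinks. In finite dimensions it is the geometric derivability of Rockafellar and Wets (1998). Example 5.4 shows that it cannot be omitted.

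**PROPOSITION 2.3.** *At a qualified optimum satisfying (A1), one has $d(e,\Sigma)\ge\rho$.*

*Proof.* Suppose $\sum v_i=e+u$ with $v_i\in T_i$ and $\|u\|<\rho$. Choose $a_i(t)=tv_i+o(t)$ in $A_i$. For small $t>0$, condition (A1) shows that $\sum(A_i\cap rB)$ contains
$$\sum a_i(t)-t(e+\rho B)=t\big(u+o(1)-\rho B\big).$$
This set is a neighborhood of the origin, contrary to (2.1). □

## 3. Normals, Defects and Random Rounding

For a closed set $A$, a point $a\in A$ and $\varepsilon\ge0$, the set of *$\varepsilon$-normals* is
$$\hat N_\varepsilon(a;A)=\Big\{p\in E^*\ \Big|\ \limsup_{A\ni b\to a}\frac{\langle p,b-a\rangle}{\|b-a\|}\le\varepsilon\Big\}.$$
The Fréchet normal cone is $\hat N=\hat N_0$, and $\hat N(a;A)+\varepsilon B^*\subset\hat N_\varepsilon(a;A)$. The *limiting* cone $N(a;A)$ consists of the weak-star limits of sequences $p_k\in\hat N_{\varepsilon_k}(a_k;A)$ with $a_k\to a$ and $\varepsilon_k\downarrow0$. For convex sets it is the normal cone of convex analysis.

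Clarke's tangent cone $T_C(a;A)$ consists of the vectors $c$ with $d(b+tc,A)=o(t)$ as $A\ni b\to a$ and $t\downarrow0$. It is a convex cone, and its polar is $N_C(a;A)$. The definitions give
$$T_i+T_C(0;A_i)\subset T_i.\tag{3.1}$$

**DEFINITION 3.1.** The *defect* of agent $i$ at the price $p$ is
$$\delta_i(p)=\sup\{\langle p,v\rangle\mid v\in T_i\cap B\}.$$

The defect is the best first-order gain per unit of adjustment. As a function of $p$ it is nonnegative, convex and weak-star lower semicontinuous.

**PROPOSITION 3.2.** *Under (A2), $p\in\hat N_\varepsilon(0;A_i)$ if and only if $\delta_i(p)\le\varepsilon$.*

*Proof.* If $p$ is an $\varepsilon$-normal and $v\in T_i$, testing on points $tv+o(t)$ of $A_i$ gives $\langle p,v\rangle\le\varepsilon\|v\|$. Conversely, each $a\in A_i$ is within $o(\|a\|)$ of some $v\in T_i$. Hence $\langle p,a\rangle\le\delta_i(p)\|a\|+o(\|a\|)$. □

The space $E$ has *type* $q\in[1,2]$ with constant $\tau$ if
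$$\Big(\mathbb E\Big\|\sum\pm z_i\Big\|^q\Big)^{1/q}\le\tau\Big(\sum\|z_i\|^q\Big)^{1/q}$$
for all finite families $(z_i)$, with independent uniform signs. Let $q_E$ be the supremum of such $q$. The type is *nontrivial* if $q_E>1$. An infinite-dimensional $L^s$ with $1<s<\infty$ has type $\min\{s,2\}$ and no better type.

We need four published results.

**THEOREM 3.3.**

(i) (Fan, 1953.) *If $D\subset E^*$ is nonempty, convex and weak-star compact, and $\mathcal F$ is a convex family of weak-star continuous affine functions, then*
$$\min_{p\in D}\sup_{f\in\mathcal F}f(p)=\sup_{f\in\mathcal F}\min_{p\in D}f(p).$$

(ii) (Fabian, 1989; see Mordukhovich, 2006, Theorem 2.33.) *Let $X$ be Asplund, and let $0$ be a local minimizer of a continuous convex function $G$ on a closed set $\Omega\subset X$. For each $\eta>0$ there are $b\in X$ and $a\in\Omega$, both of norm at most $\eta$, such that $\partial G(b)+\hat N(a;\Omega)$ contains an element of norm at most $\eta$.*

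(iii) (Maurey and Pisier, 1976.) *If $H$ is infinite-dimensional and $q=q_H$, then for every $m$ there are $h_1,\dots,h_m\in H$ with*
$$\tfrac12\|s\|_q\le\Big\|\sum s_jh_j\Big\|\le\|s\|_q\quad\text{for all }s\in\mathbb R^m .$$

(iv) (See Mordukhovich, 2006, Proposition 2.18.) *If $H$ is not Asplund, it has an equivalent norm $|\cdot|$ such that, for some $\theta>0$,*
$$\limsup_{h\to0}\frac{|y+h|+|y-h|-2|y|}{\|h\|}\ge\theta\quad\text{for all }y\in H .$$

In the next two statements we fix a qualified optimum satisfying (A1), and assume that $E$ has type $q>1$ with constant $\tau$. Put
$$D=\{p\in E^*\mid\langle p,e\rangle=1,\ \|p\|\le1/\rho\},\qquad\varphi(z)=\min_{p\in D}\langle p,z\rangle .$$
The set $D$ is nonempty, convex and weak-star compact.

**LEMMA 3.4.** *One has $\varphi\le0$ on $\Sigma$. If $\xi_i$, $i\in I$, are independent random vectors, each taking finitely many values in $T_i$, then for any $c_i\in E$,*
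$$\varphi\Big(\sum\mathbb E\xi_i\Big)\le\frac{2\tau}{\rho}\Big(\sum\mathbb E\|\xi_i-c_i\|^q\Big)^{1/q}.\tag{3.2}$$

*Proof.* Let $z\in\Sigma$. By Proposition 2.3, the ray $\mathbb R_+z$ is at distance at least $\rho$ from $e$. Separation gives $p\in B^*$ with $\langle p,e\rangle\ge\rho$ and $\langle p,z\rangle\le0$. Dividing by $\langle p,e\rangle$ shows that $\varphi(z)\le0$.

Since $\varphi$ is $1/\rho$-Lipschitz and $\sum\xi_i\in\Sigma$, the left side of (3.2) is at most $\rho^{-1}\mathbb E\|\sum(\xi_i-\mathbb E\xi_i)\|$. Put $\zeta_i=\xi_i-c_i$ and take independent copies $\zeta_i'$. Jensen's inequality and symmetry give
$$\mathbb E\Big\|\sum(\zeta_i-\mathbb E\zeta_i)\Big\|\le\mathbb E\Big\|\sum\pm(\zeta_i-\zeta_i')\Big\|\le2\,\mathbb E\Big\|\sum\pm\zeta_i\Big\| .$$
The type inequality completes the proof. □

The next proposition is the main step. Suppose that each agent proposes one tangent direction. We find a price that nearly blocks *all* the proposals, and that also nearly blocks *every* direction of all but a bounded number of agents.

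**PROPOSITION 3.5.** *For $\beta>0$, let*
$$R_\beta=\Big\{p\in D\ \Big|\ \sum_{i\in I}(\delta_i(p)-\beta)^+\le\beta\Big(\frac{4\tau}{\rho\beta}\Big)^{q'}\Big\}.$$
*This set is convex and weak-star compact. For every choice of $v_i\in T_i$, $i\in I$, there is $p\in R_\beta$ with*
$$\langle p,v_i\rangle\le\beta\|v_i\|\quad\text{for all }i\in I.\tag{3.3}$$

*Proof.* The first assertion follows from the properties of $\delta_i$. For the second, we may assume that each $v_i$ is zero or has norm one. Let $U_i=\operatorname{conv}(T_i\cap B)$, and let $\mathcal F$ consist of the functions
$$f(p)=\sum_{i\in I}\Big[\mu_i(\langle p,v_i\rangle-\beta)+\lambda_i(\langle p,u_i\rangle-\beta)\Big],\qquad\mu_i\ge0,\quad0\le\lambda_i\le1,\quad u_i\in U_i .$$
This family is convex. Its supremum at $p$ equals $\sum(\delta_i(p)-\beta)^+$ if (3.3) holds, and $+\infty$ otherwise. Put $c=4\tau/\rho$. By Theorem 3.3(i), it suffices to prove that $\min_Df\le\beta(c/\beta)^{q'}$ for each $f\in\mathcal F$.

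Write $s_i=\lambda_i+\mu_i$, $s=\sum s_i$ and $z=\sum(\mu_iv_i+\lambda_iu_i)$. Then
$$\min_Df=\varphi(z)-\beta s .$$
Define independent random vectors $\xi_i\in T_i$ as follows. If $s_i=0$, put $\xi_i=0$. Otherwise let $\xi_i=s_iv_i$ with probability $\mu_i/s_i$. With the remaining probability $\lambda_i/s_i$, let $\xi_i=s_iw_i$, where $w_i$ takes finitely many values in $T_i\cap B$ and has mean $u_i$.

Then $\sum\mathbb E\xi_i=z$. Since $1<q\le2$, we have $\lambda_i\le\min\{1,s_i\}\le s_i^{2-q}$ when $s_i>0$. Therefore
$$\mathbb E\|\xi_i-s_iv_i\|^q\le\frac{\lambda_i}{s_i}(2s_i)^q\le2^qs_i .$$
Lemma 3.4 with $c_i=s_iv_i$ gives $\varphi(z)\le cs^{1/q}$, so that $\min_Df\le cs^{1/q}-\beta s$.

The last expression is nonpositive if $s\ge(c/\beta)^{q'}$. For smaller $s$ it is at most $c(c/\beta)^{q'/q}=\beta(c/\beta)^{q'}$. □

All our lower bounds use the following economies.

**EXAMPLE 3.6.** Let $P\ne E$ be an open convex cone with $e+\rho B\subset\operatorname{cl}P$. Let $S_1,\dots,S_m$ be closed cones such that
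$$P\cap(S_1+\dots+S_m)=\emptyset.\tag{3.4}$$
Take one consumer with $C_1=E$ and $P_1(x)=x+P$, firms $S_1,\dots,S_m$, and $W=\{0\}$.

The zero allocation is weak Pareto optimal by (3.4), and it is qualified with $z_k=e/k$. The set $A_1=-\operatorname{cl}P$ satisfies (A1). Condition (A2) holds because all the sets are closed cones. Thus the optimum is $(e,\rho)$-regular.

We will often use firms with two activities,
$$S(\alpha,h)=\{\alpha|s|e+sh\mid s\in\mathbb R\},\qquad\alpha>0 .$$
The sum of the sets $S(\alpha,h_j)$ consists of the vectors $\alpha\|s\|_1e+\sum s_jh_j$ with $s\in\mathbb R^m$. If $\langle p,e\rangle=1$, one of the vectors $\alpha e\pm h$ has value at least $\alpha$. The defect of the firm $S(\alpha,h)$ is therefore at least
$$\alpha\big/\max_\pm\|\alpha e\pm h\|.\tag{3.5}$$

## 4. Second Welfare Theorems at the Optimal Allocation

We begin with the approximate theorem.

**THEOREM 4.1.** *Let $E$ be an Asplund space of type $q>1$ with constant $\tau$, and let $(\bar x,\bar y)$ be an $(e,\rho)$-regular optimum. For all $\varepsilon,\eta>0$ there are a price $p$ with $\langle p,e\rangle=1$ and $\|p\|\le1/\rho$, and points $a_i\in A_i\cap\eta B$, such that*
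$$p\in\hat N(a_i;A_i)+\varepsilon B^*\quad\text{for all }i\in I,\tag{4.1}$$
$$p\in\hat N_\varepsilon(0;A_i)\quad\text{for all but at most }\Big(\frac{8\tau}{\rho\varepsilon}\Big)^{q'}\text{ agents }i.\tag{4.2}$$

*Proof.* Put $\beta=\varepsilon/2$ and $R=R_\beta$. If $p\in R$, each agent with $\delta_i(p)>\varepsilon$ contributes more than $\beta$ to the sum defining $R$. By Proposition 3.2, every $p\in R$ therefore satisfies (4.2). It remains to find an element of $R$ satisfying (4.1).

Give $X=E^I$ the sum norm. This space is Asplund. Define
$$G(a)=\max_{p\in R}\Big\langle p,-\sum_{i\in I}a_i\Big\rangle+\frac{3\varepsilon}{4}\sum_{i\in I}\|a_i\| .$$
We claim that $0$ is a local minimizer of $G$ on $\Omega=\prod A_i$.

Choose $\omega>0$ with $\beta(1+\omega)+\omega/\rho\le3\varepsilon/4$. By (A2), for $a\in\Omega$ sufficiently near $0$ there are $v_i\in T_i$ with $\|a_i-v_i\|\le\omega\|a_i\|$. Proposition 3.5 supplies $p\in R$ such that
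$$\langle p,a_i\rangle\le\beta\|v_i\|+\frac{\omega}{\rho}\|a_i\|\le\frac{3\varepsilon}{4}\|a_i\|\quad\text{for all }i .$$
Hence $G(a)\ge0=G(0)$, which proves the claim.

The function $G$ is the support function of the convex weak-star compact set
$$\Big\{\big(-p+\tfrac{3\varepsilon}{4}b_i^*\big)_{i\in I}\ \Big|\ p\in R,\ b_i^*\in B^*\Big\}.$$
All its subgradients belong to this set. Moreover, $\hat N(a;\Omega)=\prod\hat N(a_i;A_i)$. Applying Theorem 3.3(ii) with tolerance $\min\{\eta,\varepsilon/4\}$ now yields $p\in R$ and $a_i\in A_i\cap\eta B$ satisfying (4.1). □

Apart from the normalization of the price, (4.1) is the conclusion of Theorem 4.1 in Malcolm and Mordukhovich (2001). What is added is (4.2), for the same price. The following corollary states it in economic terms.

**COROLLARY 4.2.** *In the setting of Theorem 4.1, put $K=(8\tau/\rho\varepsilon)^{q'}$. All but at most $K$ consumers and firms satisfy the relevant one of the following conditions for every $\varepsilon'>\varepsilon$:*

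- *$\bar x_i$ locally minimizes $\langle p,x\rangle+\varepsilon'\|x-\bar x_i\|$ over $\operatorname{cl}P_i(\bar x)$;*
- *$\bar y_j$ locally maximizes $\langle p,y\rangle-\varepsilon'\|y-\bar y_j\|$ over $\operatorname{cl}S_j$.*

*No agent whose adjustment set is shared by more than $K$ agents is exceptional.*

*Proof.* The first assertion restates (4.2) by the definition of $\varepsilon$-normals. Agents with equal adjustment sets satisfy or violate the inclusion in (4.2) together. □

Thus a linear price and a small proportional charge on deviations keep all but boundedly many agents locally at their assigned bundles. Corollary 4.3(i) of Malcolm and Mordukhovich gives the corresponding inequalities only at perturbed bundles.

We turn to exact prices. The next theorem needs neither the Asplund property nor (A2).

**THEOREM 4.3.** *Let $E$ be a Banach space of type $q>1$ with constant $\tau$. At a qualified optimum satisfying (A1), there is $p\in\bigcap_{i\in I}N_C(0;A_i)$ with $\langle p,e\rangle=1$, $\|p\|\le1/\rho$ and*
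$$\Big(\sum_{i\in I}\delta_i(p)^{q'}\Big)^{1/q'}\le\frac{2\tau}{\rho}.\tag{4.3}$$
*If $E$ is a Hilbert space, the price can be chosen with*
$$\sum_{i\in I}\delta_i(p)^2\le\rho^{-2}-1.\tag{4.4}$$
*The constant in (4.4) is best possible when $E$ is infinite-dimensional.*

*Proof.* Consider the convex family of functions $p\mapsto\langle p,z\rangle$, where
$$z=\sum(c_i+\lambda_iu_i),\qquad c_i\in T_C(0;A_i),\quad u_i\in\operatorname{conv}(T_i\cap B),\quad\lambda_i\ge0,\quad\sum\lambda_i^q\le1 .$$
Its supremum at $p$ is the left side of (4.3) if $p\in\bigcap N_C(0;A_i)$, and $+\infty$ otherwise. By Theorem 3.3(i), it is enough to bound $\varphi(z)$.

Take independent $w_i$ with finitely many values in $T_i\cap B$ and with means $u_i$. By (3.1), the vector $\xi_i=c_i+\lambda_iw_i$ lies in $T_i$. Lemma 3.4 gives $\varphi(z)\le2\tau/\rho$, which proves (4.3).

In a Hilbert space take $q=2$, put $\kappa=(\rho^{-2}-1)^{1/2}$, and let $z^\perp$ be the component of $z$ orthogonal to $e$. Then $\varphi(z)=\langle e,z\rangle-\kappa\|z^\perp\|$. The vector $\xi=\sum\xi_i$ satisfies $\varphi(\xi)\le0$ and $\mathbb E\|\xi-z\|^2\le\sum\lambda_i^2\le1$. Hence
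$$\langle e,z\rangle=\mathbb E\langle e,\xi\rangle\le\kappa\,\mathbb E\|\xi^\perp\|\le\kappa\|z^\perp\|+\kappa .$$
Thus $\varphi(z)\le\kappa$, which proves (4.4).

For sharpness we may assume $\rho<1$. In Example 3.6 take
$$P=\{z\mid\langle e,z\rangle>\kappa\|z^\perp\|\},\qquad S_j=S(\alpha,h_j),\qquad\alpha=\kappa/\sqrt m,$$
where $e,h_1,\dots,h_m$ are orthonormal. The inequality $\|s\|_1\le\sqrt m\|s\|_2$ gives (3.4). By (3.5), every $p$ with $\langle p,e\rangle=1$ has $\sum\delta_i(p)^2\ge\kappa^2/(1+\alpha^2)$. This tends to $\kappa^2$ as $m\to\infty$. □

Bonnisseau and Cornet (1988) proved the existence of a common Clarke normal under an epi-Lipschitzian assumption. The estimates (4.3) and (4.4) are the additional content here.

One might expect to replace $N_C$ by the limiting cone used in Theorem 4.4 of Malcolm and Mordukhovich. This is impossible.

**THEOREM 4.4.** *Let $E$ be any infinite-dimensional Banach space, and let $m\ge1$. There is an economy with one consumer, $m$ firms and an $(e,1/3)$-regular optimum with the following property. The cone $\bigcap_{i\in I}N(0;A_i)$ consists of the nonnegative multiples of $2^m$ prices $p_\sigma$, where $\langle p_\sigma,e\rangle=1$ and $\|p_\sigma\|\le3$. At each $p_\sigma$, every firm has defect at least $1$.*

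*Proof.* Choose unit vectors $e\in E$ and $e^*\in E^*$ with $\langle e^*,e\rangle=1$, and put $H=\ker e^*$. Auerbach's lemma and the Hahn–Banach theorem give a biorthogonal system of unit vectors $h_\sigma\in H$ and unit functionals $h_\sigma^*\in H^*$, indexed by $\sigma\in\{-1,1\}^m$. Extend $h^*_\sigma$ to $E$ by setting it equal to zero on $e$. The extension has norm at most $2$.

Put $p_\sigma=e^*+h_\sigma^*$. These functionals are biorthogonal to the $h_\sigma$, hence linearly independent. Define
$$P=\{z\mid\langle p_\sigma,z\rangle>0\text{ for all }\sigma\},$$
$$S_j^{\pm}=\{z\mid\langle p_\sigma,z\rangle\le0\text{ whenever }\sigma_j=\pm1\},\qquad S_j=S_j^+\cup S_j^- .$$
Then $e+\frac13B\subset\operatorname{cl}P$. Given $y_j\in S_j$, choose $\sigma$ with $y_j\in S_j^{\sigma_j}$ for each $j$. We get $\langle p_\sigma,\sum y_j\rangle\le0$, so (3.4) holds and Example 3.6 applies.

An $\varepsilon$-normal to $S_j$ at a point is an $\varepsilon$-normal to each piece $S_j^\pm$ containing that point. Passing to subsequences and using the Farkas lemma gives
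$$N(0;S_j)\subset\operatorname{cone}\{p_\sigma\mid\sigma_j=1\}\cup\operatorname{cone}\{p_\sigma\mid\sigma_j=-1\},$$
where "cone" denotes the convex conic hull. By linear independence, a functional in all $m$ of these sets is a nonnegative multiple of a single $p_\sigma$.

Conversely, $p_\sigma$ is normal at $0$ to $-\operatorname{cl}P$ and to $\{0\}$. Fix $j$ and put $z=\sum_{\pi:\,\pi_j\ne\sigma_j}h_\pi$. For $t>0$, the set $S_j$ coincides with $S_j^{\sigma_j}$ near $tz$, and $\langle p_\sigma,tz\rangle=0$. Thus $p_\sigma\in\hat N(tz;S_j)$, and consequently $p_\sigma\in N(0;S_j)$.

Finally, the unit vector $h_\sigma$ belongs to $S_j^{-\sigma_j}$ for every $j$, and $\langle p_\sigma,h_\sigma\rangle=1$. This gives the lower bound on all the firms' defects. □

The contrast is explicit in a Hilbert space with orthonormal $h_\sigma$. The average $\bar p$ of all the $p_\sigma$ is a common Clarke normal. Its distance from the average over $\{\sigma_j=1\}$, and from the average over $\{\sigma_j=-1\}$, is $2^{-m/2}$. So every firm has defect at most $2^{-m/2}$ at $\bar p$, while it has defect at least $1$ at each normalized limiting price.

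## 5. The Role of the Commodity Space

We now show that the conditions on $E$ in Theorem 4.1 are necessary.

**DEFINITION 5.1.** Let $K_E(\varepsilon,\rho)$ be the least integer $K\ge0$ with the following property. For every unit vector $e$, every $(e,\rho)$-regular optimum of an economy over $E$, and every $\eta>0$, there are $p$ with $\langle p,e\rangle=1$ and points $a_i\in A_i\cap\eta B$ such that
$$p\in\hat N_\varepsilon(a_i;A_i)\ \text{ for all }i\in I,\qquad\#\{i\mid a_i\ne0\}\le K .$$
If there is no such integer, put $K_E(\varepsilon,\rho)=\infty$.

**THEOREM 5.2.** *Let $E\neq\{0\}$ be a Banach space.*

(i) *$K_E(\varepsilon,\rho)$ is finite for all $\varepsilon>0$ and $\rho\in(0,1]$ if and only if $E$ is Asplund and has nontrivial type.*

(ii) *If $E$ is infinite-dimensional, $q_E>1$, $0<\rho\le1/2$ and $0<\varepsilon<1/2$, then*
$$K_E(\varepsilon,\rho)\ge(16\rho\varepsilon)^{-q_E'}-1 .$$
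*If in addition $E$ is Asplund, then for each fixed $\rho\le1/2$,*
$$\lim_{\varepsilon\downarrow0}\frac{\log K_E(\varepsilon,\rho)}{\log(1/\varepsilon)}=q_E' .$$

*Proof.* In Theorem 4.1, replace $a_i$ by $0$ for every agent satisfying the inclusion in (4.2). For an Asplund space of type $q>1$ this gives
$$K_E(\varepsilon,\rho)\le(8\tau/\rho\varepsilon)^{q'},\tag{5.1}$$
which proves sufficiency in (i).

For the other assertions, choose unit vectors $e$ and $e^*$ with $\langle e^*,e\rangle=1$, and put $H=\ker e^*$. Since $E=\mathbb Re\oplus H$, the space $H$ is Asplund exactly when $E$ is, and $q_H=q_E$.

*The type condition.* Let $E$ be infinite-dimensional, $q=q_E$, $\rho\le1/2$ and $\varepsilon<1/2$. Take any $m$ with
$$16\rho\varepsilon\,m^{1-1/q}<1,\tag{5.2}$$
and choose $h_1,\dots,h_m\in H$ by Theorem 3.3(iii). Put
$$P=\{t(e+u)\mid t>0,\ \|u\|<\rho\},\qquad S_j=S(2\varepsilon,h_j).$$

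To check (3.4), suppose that $2\varepsilon\|s\|_1e+\sum s_jh_j=t(e+u)\in P$. Applying $e^*$ gives $0<t\le4\varepsilon\|s\|_1$. Projecting onto $H$ along $e$ then gives
$$\tfrac12m^{1/q-1}\|s\|_1\le\Big\|\sum s_jh_j\Big\|\le2t\rho\le8\rho\varepsilon\|s\|_1,$$
contrary to (5.2). So Example 3.6 applies.

By (3.5), at every $p$ with $\langle p,e\rangle=1$ each firm has defect at least $2\varepsilon/(1+2\varepsilon)>\varepsilon$. All $m$ firms must therefore move, and $K_E(\varepsilon,\rho)\ge m$.

If $q_E>1$, this proves the lower bound in (ii). The limit follows by using (5.1) for every $q\in(1,q_E)$. If $q_E=1$, then $E$ is necessarily infinite-dimensional, and (5.2) allows every $m$ once $16\rho\varepsilon<1$. In that case $K_E(\varepsilon,\rho)=\infty$.

*The Asplund condition.* Here we adapt the rough-norm argument of Mordukhovich and Shao (1996). Suppose that $E$ is not Asplund. Take $|\cdot|$ and $\theta$ from Theorem 3.3(iv), rescaled so that $|y|\le\|y\|$ on $H$. Example 3.6 applies with
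$$\rho=1/3,\qquad P=\{te+y\mid y\in H,\ t>|y|\},\qquad S_1=E\setminus P .$$

Suppose that $p\in\hat N_\varepsilon(a;S_1)$ and $\langle p,e\rangle=1$. If $a$ is interior to $S_1$, then $1\le\|p\|\le\varepsilon$. Otherwise $a=|y|e+y$ for some $y\in H$. For $h\in H$, the points $a^\pm=|y\pm h|e+y\pm h$ lie in $S_1$ and satisfy $\|a^\pm-a\|\le2\|h\|$. Hence
$$|y+h|+|y-h|-2|y|=\langle p,a^++a^--2a\rangle\le(4\varepsilon+o(1))\|h\| ,$$
and so $\theta\le4\varepsilon$. For $\varepsilon<\min\{1,\theta/4\}$ there is thus no admissible price, and $K_E(\varepsilon,1/3)=\infty$. □

The uniform bound therefore holds in all uniformly convex spaces. It fails in $c_0$ and in the reflexive space $(\bigoplus_k\ell_1^k)_{\ell_2}$, although the Malcolm–Mordukhovich theorem applies to both.

The economies in the first part of the proof also explain the use of $\hat N_\varepsilon$ in (4.2). Every Fréchet normal to $S(\alpha,h)$ at $0$ is nonpositive on $e$, so it is at distance at least $1$ from every normalized price. Taking $\alpha$ small allows arbitrarily many such firms. In infinite dimensions, no uniform bound is thus possible with the smaller set $\hat N(0;A_i)+\varepsilon B^*$ when $\varepsilon<1$.

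For the standard commodity spaces we obtain the exact order. In part (ii) below, the choice $\rho=1$, $e=(1,\dots,1)$ covers ordinary free disposal, and $D$ is then the price simplex.

**COROLLARY 5.3.**

(i) *Let $E=L^s$ be infinite-dimensional, $1<s<\infty$. For $\rho\le1/2$ and $\varepsilon\le1/16$, up to constants depending only on $s$,*
$$K_E(\varepsilon,\rho)\asymp(\rho\varepsilon)^{-\max\{2,s'\}} .$$

(ii) *Let $E=\mathbb R^d$ with the maximum norm, $d\ge2$. Then $K_E(\varepsilon,1)\le C\varepsilon^{-2}\log d$. If $d$ is sufficiently large and $d^{-1/5}\le\varepsilon\le1/4$, then also $K_E(\varepsilon,1)\ge c\,\varepsilon^{-2}\log d$. The constants $c,C>0$ are absolute.*

*Proof.* Part (i) follows from (5.1) and Theorem 5.2(ii). The upper bound in (ii) follows from (5.1) and the standard estimate $\tau=O(\sqrt{\log d})$ for the type 2 constant of $\ell_\infty^d$.

For the lower bound, put $k=\lfloor1/(12\varepsilon^2)\rfloor\ge1$. There are four-wise independent uniform signs $g_1,\dots,g_k$ on a probability space $Z$ with $O(k^2)$ points (Alon, Babai and Itai, 1986). Comparing second and fourth moments gives
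$$\mathbb E\Big|\sum_bt_bg_b\Big|\ge\frac{\|t\|_2}{\sqrt3}\ge\frac{\|t\|_1}{\sqrt{3k}}\ge2\varepsilon\|t\|_1\quad\text{for all }t\in\mathbb R^k .$$

Let $L=\lfloor\log_2(d/|Z|)\rfloor$. Since $|Z|=O(d^{4/5})$, the number $L$ is at least a constant multiple of $\log d$ for large $d$. Index $2^L|Z|$ of the coordinates by $(\sigma,\zeta)\in\{-1,1\}^L\times Z$. For $a\le L$ and $b\le k$, put $h_{ab}(\sigma,\zeta)=\sigma_ag_b(\zeta)$, and let $h_{ab}$ vanish on the other coordinates. Then
$$\min_{\sigma,\zeta}\sum_{a,b}s_{ab}h_{ab}(\sigma,\zeta)=-\max_\zeta\sum_a\Big|\sum_bs_{ab}g_b(\zeta)\Big|\le-2\varepsilon\|s\|_1 .$$
With $e=(1,\dots,1)$, the $Lk$ firms $S(2\varepsilon,h_{ab})$ therefore satisfy (3.4) for $P=\operatorname{int}\mathbb R^d_+$. By (3.5), all of them have defect greater than $\varepsilon$ at every normalized price. Hence $K_E(\varepsilon,1)\ge Lk$. □

We finish by showing that (A2) cannot be dropped from Theorem 4.1, even with two commodities.

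**EXAMPLE 5.4.** In the Euclidean plane let $e=(0,1)$ and $P=\{z\mid z_2>|z_1|\}$. For $j=1,\dots,m$, put
$$S_j=(-\operatorname{cl}P)\cup\{8^{-k}(\pm2,1)\mid k\ge1,\ k\equiv j\ (\mathrm{mod}\ m)\}.$$

Consider any choice of production plans. If no firm uses an isolated point, the sum lies in $-\operatorname{cl}P$. Otherwise we may assume by symmetry that the largest isolated point used is $t(2,1)$. The functional $z_2-z_1$ equals $-t$ at this point. It is nonpositive on $-\operatorname{cl}P$, and its values at the other isolated points used add up to at most $3t/7$. The sum is therefore not in $P$, and (3.4) holds.

As in Example 3.6, the zero allocation is a qualified optimum satisfying (A1), with $\rho=1/\sqrt2$. However, for $\varepsilon<1/\sqrt5$, no price with $\langle p,e\rangle=1$ is an $\varepsilon$-normal at $0$ to any of the $m$ production sets. The firms' profitable adjustments occur at different scales, so they cannot be combined into a Pareto improvement.
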